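\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bw}{\mathbf w}
\newcommand{\bW}{\mathbf W}
\newcommand{\bv}{\mathbf v}
\newcommand{\RR}{\mathbb R}
\newcommand{\mL}{\mathcal L}
\newcommand{\mE}{\mathcal E}
\newcommand{\mA}{\mathcal A}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sech}{\operatorname{sech}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A Short Proof of the Error Bounds for Sparse-Input Neural Networks with Group Concave Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
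A group concave penalty on the input layer lets a neural network select features while it is being fitted. The main theorem of Luo and Halabi bounds the estimation error, the excess risk and the irrelevant weights of a local minimizer of the penalized loss. We give a short, self-contained proof of these bounds, with the published constant. The idea is to minimize over a small neighborhood of the optimal networks. If the minimizer stays inside, Taylor's formula bounds its error. If it reaches the boundary, the claimed error bound exceeds the diameter of the parameter space. Existence and accuracy are thus proved together, with no global quadratic lower bound on the risk. Read literally, the published statement is false. It needs a lower bound on the width of the penalty, which appears only in its proof, and a normalization of the constants, which restricts no model. Its bounds also fail at some local minimizers. We give examples for all three points.
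\end{abstract}

\section{Introduction}

In high-dimensional data analysis, the response often depends nonlinearly on a few of many recorded variables. Penalized regression finds such variables by setting the other coefficients to zero. Concave penalties such as SCAD \citep{fan2001} and MCP \citep{zhang2010} do so with less shrinkage of the large coefficients than the LASSO. For neural networks, the corresponding device is to penalize, as one group, all weights leaving an input node.

The theory of these estimators descends from \citet{stadler2010}, who treated $l_1$-penalized mixture regression. \citet{feng2017} adapted that analysis to global minimizers for networks with a sparse group LASSO penalty. \citet[Theorem 4.1]{luo2025} extended it to group concave penalties, and theirs is the only proof of that theorem known to us. It first establishes a quadratic lower bound on the excess risk at all distances from the optimum, using an auxiliary lemma of \citet{stadler2010}. It then splits into two cases according to the size of the error, and checks three bounds in each, the second time through Young's inequality. Existence is addressed last, by checking that the bounds are compatible with the assumption that the minimizer exists. That check does not produce a minimizer.

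Another line of work finds a local minimizer by optimizing near the truth and showing that the solution is interior; see \citet[Theorem 1]{fan2001} and \citet[Theorem 1]{loh2017}. Those results require a large enough sample, whereas the theorem of Luo and Halabi allows every noise level. We observe that this is no obstacle: whenever the localization fails, the estimation bound holds trivially.

This paper makes three contributions.
\begin{itemize}
\item A shorter proof: one inequality reduces all three bounds to a bound on the estimation error, and one minimization gives both that bound and existence. The global quadratic lower bound, the auxiliary lemma, Young's inequality and the case-by-case verification are not needed.
\item Sharper conclusions for small $\lambda$: the compatibility condition can be dropped, and the constant no longer involves the third derivative or the size of the network.
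\item A corrected statement: we identify provisos missing from the published theorem and show that it fails without them.
\end{itemize}

Several elementary estimates are shared with earlier work, and we reprove them. The basic inequality and the cone constraint are standard in LASSO theory \citep{buhlmann2011}, and the Lipschitz bound on the penalty is in \citet{loh2015}. The linear lower bound on the penalty, and the form of the Taylor estimate used here, are due to \citet{luo2025}.

Section 2 describes the estimator and Section 3 states the results. Section 4 presents the examples, and Section 5 concludes. Proofs are in the Appendix.

\section{Method}

\subsection{Problem setup}

Let $(X_i,Y_i)_{i=1}^n$ be a sample from the distribution of $(X,Y)$, where $X\in\RR^d$. Let $f_\bw$ be a feedforward network with parameter $\bw$ in the ball $\Theta=\{\bw\in\RR^p:\|\bw\|_2\le K\}$. As in \citet{luo2025}, a linear function counts as a network with no hidden layer. The activation function and the loss $\ell$ are continuous, and
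\[
\mL(\bw)=\mathbb E\,\ell(f_\bw(X),Y),\qquad
\mL_n(\bw)=\frac1n\sum_{i=1}^n\ell(f_\bw(X_i),Y_i).
\]

\subsection{Concave regularization}

Let $\bW_{0,j}\in\RR^{d_1}$ collect the weights leaving input $j$. The estimator is a local minimizer on $\Theta$ of
\[
F(\bw)=\mL_n(\bw)+\sum_{j=1}^d\rho_\lambda(\|\bW_{0,j}\|_2).
\]
The penalty $\rho_\lambda$ has slope $\lambda$ at the origin and is constant beyond $\delta\lambda$. For SCAD and MCP, $\delta$ is the usual shape parameter.

\section{Theoretical Properties}

\subsection{Preliminaries and Notation}

Let $EQ^*$ be the set of minimizers of $\mL$ on $\Theta$, and let $\mE(\bw)=\mL(\bw)-\min_\Theta\mL$ be the excess risk. The relevant variables form a set $S$ of size $s$, and every $\bw^*\in EQ^*$ is assumed to have $\bW^*_{0,j}=\mathbf 0$ for $j\in S^c$. The unpenalized parameters form the vector $\bw_{\rm upper}$. Together with the groups $\bW_{0,j}$, $j\in S$, they form $\bw_S\in\RR^{d^*}$.

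Given $\bw\in\Theta$, let $\bw^*=\bw^{*(\bw)}$ be a chosen nearest point of $EQ^*$, and put
\begin{align*}
D&=\|\bw_S-\bw^*_S\|_2, & U&=\|\bw_{\rm upper}-\bw^*_{\rm upper}\|_2,\\
R&=\sum_{j\in S}\|\bW_{0,j}-\bW^*_{0,j}\|_2, & N&=\sum_{j\in S^c}\|\bW_{0,j}\|_2 .
\end{align*}
Clearly $U\le D\le 2K$, and the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:norms}
R\le\sqrt s\,D,\qquad D\le U+R\le\sqrt{1+s}\,D.
\end{equation}
All points of $EQ^*$ vanish on the irrelevant groups, so $D(\bw)$ is the distance from $(\bw_S,\mathbf 0)$ to $EQ^*$. In particular, $D$ is continuous.

The active penalty region is
\[
\mA=\{\bw\in\Theta:\|\bW_{0,j}\|_2\le\delta\lambda\text{ for all }j\in S^c\}.
\]
Write $a\vee b=\max(a,b)$. For $\tl>0$ and $T\ge1$, let $\mathcal T_{\tl,T}$ be the set of samples for which
\begin{equation}\label{eq:event}
\bigl|(\mL_n-\mL)(\bw)-(\mL_n-\mL)(\bw^*)\bigr|\le T\tl\,\{\tl\vee(U+R+N)\}
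\quad\text{for all }\bw\in\Theta .
\end{equation}

\subsection{Statistical Guarantees for Estimation and Prediction}

We work under Conditions 4.1--4.4 of \citet{luo2025}, restated below. That paper also asks that the constants be independent of $d$, which matters only for interpreting the bounds.

\begin{condition}[Local Strong Convexity]\label{c:hess}
For some $h>0$, we have $\bv^\top\nabla^2\mL(\bw^*)\bv\ge h\|\bv_S\|_2^2$ for all $\bw^*\in EQ^*$ and $\bv\in\RR^p$.
\end{condition}

\begin{condition}[Compatibility]\label{c:comp}
For each $\epsilon>0$ there is $\chi_\epsilon>0$ such that $\mE(\bw)\ge\chi_\epsilon$ whenever $\bw\in\Theta$ satisfies $D\ge\epsilon$ and $N\le U+5R$.
\end{condition}

The first condition describes the risk at the optimal networks, and the second describes it away from them. The next one determines how far the curvature at the optimum remains informative.

\begin{condition}[Bounded Third Derivative]\label{c:third}
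The risk $\mL$ is three times differentiable, and its third partial derivatives are at most $G>0$ in absolute value on $\Theta$.
\end{condition}

\begin{condition}[Penalty]\label{c:pen}
The function $\rho_\lambda$ is non-decreasing and differentiable on $[0,\infty)$, with $\rho_\lambda(0)=0$ and right derivative $\rho_\lambda'(0)=\lambda$. The ratio $\rho_\lambda(z)/z$ is non-increasing. For some $\delta>0$, the derivative $\rho'_\lambda$ is concave on $[0,\delta\lambda]$ and vanishes on $[\delta\lambda,\infty)$.
\end{condition}

Both SCAD and MCP qualify. The constant in the published theorem is $C_0$, where
\[
B=\sqrt{d_1}(1+5\sqrt s)+\sqrt{d^*},\qquad
\epsilon_0=\frac{3h}{2GB^3},\qquad
C_0^2=\frac1{\epsilon_0}\vee\frac{2K}{\chi_{\epsilon_0}} .
\]
We call the constants \emph{normalized} if
\begin{equation}\label{eq:normal}
\epsilon_0\le\min\{1/2,\;h/8\},\qquad\text{and}\qquad \chi_{\epsilon_0}\le1\ \text{ in case }\tl>1/2 .
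\end{equation}
This restricts no model, because $G$ may always be increased and $\chi_{\epsilon_0}$ decreased. For $s\ge1$ we have $B^3>400$, so the first requirement holds as soon as $G\ge(4\vee h)/100$. For constants that are not normalized, we use
\[
C_*^2=\frac25\vee\frac8h\vee\frac{4K(\epsilon_0\vee\tl)}{\chi_{\epsilon_0}} .
\]

\begin{theorem}\label{thm:main}
Assume Conditions \ref{c:hess}--\ref{c:pen}. Let the sample lie in $\mathcal T_{\tl,T}$ and let $\lambda\ge4T\tl$. Take $C=C_0$ with normalized constants, or $C=C_*$ with arbitrary constants. Then $F$ has a local minimizer $\hat\bw$ on $\mA$ with the following properties, where $\bw^*=\bw^{*(\hat\bw)}$.
\begin{enumerate}
\item[(i)] \textbf{Estimation error:} $\|\hat\bw_S-\bw^*_S\|_2\le C^2(\lambda+T\tl)\sqrt{1+s}$.
\item[(ii)] \textbf{Excess risk:} $\mE(\hat\bw)\le C^2(\lambda+T\tl)^2(1+s)$.
\item[(iii)] \textbf{Irrelevant weights:} $\displaystyle\sum_{j\in S^c}\|\hat\bW_{0,j}\|_2\le\frac{C^2(\lambda+T\tl)^2(1+s)}{\lambda-2T\tl}$.
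\end{enumerate}
The point $\hat\bw$ is also a local minimizer of $F$ on $\Theta$, provided that
\begin{equation}\label{eq:delta}
\delta\lambda\ge\frac{C^2(\lambda+T\tl)^2(1+s)}{\lambda-2T\tl}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. With $C=C_0$, the conclusion is that of \citet[Theorem 4.1]{luo2025}: a local minimizer in the active penalty region exists and satisfies (i)--(iii). Their statement omits \eqref{eq:delta}, but Step 3 of their proof imposes exactly this inequality. It also omits \eqref{eq:normal}. Example \ref{ex:linear} shows that neither proviso can be deleted.

Their statement can also be read as a claim about \emph{every} local minimizer in $\mA$. That claim is false by Example \ref{ex:network}. Their proof uses the inequality $F(\hat\bw)\le F(\bw^*)$, which local minimality does not imply. Our argument covers all points that satisfy it, for every $\delta$.

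\begin{corollary}\label{cor:all}
Assume Conditions \ref{c:hess}--\ref{c:pen}, let the sample lie in $\mathcal T_{\tl,T}$, and let $\lambda\ge4T\tl$. Every $\bw\in\mA$ with $F(\bw)\le F(\bw^{*(\bw)})$ satisfies (i)--(iii) with
\[
C^2=\frac25\vee\frac8h\vee\frac{(2K)^2}{\chi_{\epsilon_0}} .
\]
The last term can be omitted if $2K(\lambda+T\tl)\sqrt{1+s}<\chi_{\epsilon_0}$.
\end{corollary}

Under \eqref{eq:normal}, this constant is at most $\epsilon_0^{-1}\vee(2K)^2/\chi_{\epsilon_0}$, which is the constant in Lemma B.1 of \citet{luo2025} at the radius $2K$ used in their proof. If also $C_0^2(\lambda+T\tl)\sqrt{1+s}<1$, the last term can be omitted, so the corollary holds with $C_0$ itself.

\begin{remark}\label{rem:small}
Suppose that $\tl$ and $4(\lambda+T\tl)\sqrt{1+s}/h$ are both below $\epsilon_0$. Then the proof of Theorem \ref{thm:main} does not use Condition \ref{c:comp}, and it gives $C^2=(2/5)\vee(8/h)$. For $s\ge1$ and $h\le1$, the three bounds are of order $\lambda\sqrt s/h$, $\lambda^2s/h$ and $\lambda s/h$, and \eqref{eq:delta} holds once $\delta\ge25(1+s)/h$. By comparison, $C_0^2$ is at least of order $G(sd_1)^{3/2}/h$.
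\end{remark}

\section{Examples}

Both examples use the squared error loss, $T=1$, $\lambda=4\tl$, and any penalty satisfying Condition \ref{c:pen} with a fixed $\delta$. In both, $EQ^*$ is finite, the support of $X$ is bounded with nonempty interior, and Conditions \ref{c:hess}--\ref{c:third} hold. Appendix \ref{app:examples} contains the verifications.

\begin{example}\label{ex:network}
\textbf{(One Hidden Node)} Let $X$ be uniform on $[-1,1]^2$, $Y=\tanh X_1$, $K=2$, and $f_\bw(x)=a\tanh(\omega^\top x+b)+c$. For each $\tl>0$, the probability of $\mathcal T_{\tl,1}$ tends to one as $n\to\infty$. The constant network with $\omega=\mathbf 0$, $a=b=0$ and $c=\bar Y$ lies in $\mA$ and is always a local minimizer of $F$ on $\Theta$. Its excess risk is at least $\Var Y>0$, so it violates (ii) when $\tl$ is small.
\end{example}

That a sparsity penalty can make a constant network locally optimal is known; see \citet[Theorem 1]{ma2022}.

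\begin{example}\label{ex:linear}
\textbf{(Correlated Linear Model)} Let $s\ge1$, $d=s+1$, $0<h\le1$ and $K>\sqrt s$. Take $Z_1,\dots,Z_d,\varepsilon$ independent and uniform on $[-\sqrt3,\sqrt3]$, and set
\[
X_j=\sqrt h\,Z_j\quad(j\le s),\qquad
X_d=\frac{10\sqrt h}{s}\Bigl(\sum_{j\le s}Z_j-\sqrt s\,Z_d\Bigr),\qquad
Y=\sum_{j\le s}X_j+\varepsilon .
\]
For $f_\bw(x)=\omega^\top x+b$, the conditions hold with this $h$, with $\chi_\epsilon=h\epsilon^2/2$, and with any $G>0$. For all small $\tl$ there is a sample in $\mathcal T_{\tl,1}$ for which every local minimizer of $F$ on $\Theta$ satisfies
\begin{equation}\label{eq:lower}
|\omega_d|\ge\frac{3s}{400h}\,\lambda,\qquad D\ge\frac{(\lambda+\tl)\sqrt{1+s}}{9h}.
\end{equation}
If $\delta<3s/(400h)$, none of them lies in $\mA$. Hence \eqref{eq:delta} cannot be deleted, and the order $s/h$ in Remark \ref{rem:small} is optimal. Next, take $s=1$, $K=150$, and $G$ such that $\epsilon_0=75$. Then $C_0^2=8/(75h)<1/(9h)$, so none of them satisfies (i) with $C=C_0$, whatever $\delta$ is. Hence \eqref{eq:normal} cannot be deleted either.
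\end{example}

\section{Discussion}

The bounds of Luo and Halabi need curvature of the risk only near the optimal networks. In our proof, the compatibility condition serves only to recognize the case in which the estimation bound is trivial. The argument also allows optimal networks on the boundary of $\Theta$, since it never assumes that the gradient of the risk vanishes.

The minimizer is constructed with knowledge of $EQ^*$, and Example \ref{ex:network} shows that an algorithm could stop at a much worse one. Our results are deterministic. We have not revisited the probability bound for $\mathcal T_{\tl,T}$ or the oracle property, which are separate theorems in \citet{luo2025}.

\appendix
\section{Proofs}

Throughout, we abbreviate
\[
\tau=T\tl,\qquad \mu=(\lambda+\tau)\sqrt{1+s},\qquad \chi=\chi_{\epsilon_0},\qquad t=\epsilon_0\vee\tl .
\]
Thus $\tau\le\lambda/4$ and $\mu\ge5\tl$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

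\begin{lemma}\label{lem:key}
Under the hypotheses of Theorem \ref{thm:main}, let $\bw\in\mA$ satisfy $F(\bw)\le F(\bw^*)$. Then
\begin{equation}\label{eq:key}
\mE(\bw)+(\lambda/2-\tau)N\le\mu\,(\tl\vee D).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] if $D\le t$, then $D\le\tl\vee(4\mu/h)$;
\item[(b)] if $D\ge t$, then $\chi\le\mE(\bw)\le\mu D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\rho_\lambda(z)/z$ is non-increasing, $0\le\rho_\lambda'(z)\le\rho_\lambda(z)/z\le\lambda$. So $\rho_\lambda$ is $\lambda$-Lipschitz. The concave function $\rho_\lambda'$ lies above its chords, so
\begin{equation}\label{eq:pen}
\rho_\lambda(z)=\int_0^z\rho_\lambda'\ \ge\ z\,\frac{\rho_\lambda'(0)+\rho_\lambda'(z)}2\ \ge\ \frac{\lambda z}2
\qquad(0\le z\le\delta\lambda).
\end{equation}
The penalty at $\bw$ minus the penalty at $\bw^*$ is therefore at least $\lambda N/2-\lambda R$. By \eqref{eq:event},
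\[
\mL_n(\bw)-\mL_n(\bw^*)\ge\mE(\bw)-\tau\{\tl\vee(U+R)\}-\tau N .
\]
These two differences add up to $F(\bw)-F(\bw^*)\le0$, so
\begin{equation}\label{eq:basic}
\mE(\bw)+(\lambda/2-\tau)N\le\tau\{\tl\vee(U+R)\}+\lambda R .
\end{equation}
With \eqref{eq:norms}, this gives \eqref{eq:key}.

In (a) and (b) there is nothing to prove if $D<\tl$, so let $D\ge\tl$. Then $U+R\ge\tl$, and \eqref{eq:basic} with $\mE\ge0$ and $\tau\le\lambda/4$ gives $N\le U+5R$. Part (b) now follows from Condition \ref{c:comp} and \eqref{eq:key}.

For (a), we may assume $\tl<D\le\epsilon_0$. The vector $\bv=\bw-\bw^*$ satisfies
\[
\|\bv\|_1\le\sqrt{d^*}\,D+\sqrt{d_1}\,N\le\sqrt{d^*}\,D+\sqrt{d_1}\,(U+5R)\le BD .
\]
Also $\nabla\mL(\bw^*)^\top\bv\ge0$, because $\bw^*$ minimizes $\mL$ on the convex set $\Theta$. By \eqref{eq:key}, Taylor's formula and Conditions \ref{c:hess} and \ref{c:third},
\[
\mu D\ \ge\ \mE(\bw)\ \ge\ \frac h2D^2-\frac G6(BD)^3
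\ =\ hD^2\Bigl(\frac12-\frac{D}{4\epsilon_0}\Bigr)\ \ge\ \frac h4D^2 .
\]
Hence $D\le4\mu/h$.
\end{proof}

We now prove the theorem. Put $r=C^2\mu/2$.

\medskip
\noindent\textbf{Step 1: The constant.} We need only two properties of $r$:
\begin{equation}\label{eq:r}
r\ge\tl\vee(4\mu/h),\qquad\text{and}\qquad r\ge2K\ \text{ if }\chi\le\mu t .
\end{equation}
For $C=C_*$, both are immediate from $\mu\ge5\tl$. For $C=C_0$, the normalization gives $r\ge\mu/(2\epsilon_0)\ge\mu\vee(4\mu/h)$, and the first follows. For the second, let $\chi\le\mu t$. If $t\le1/2$, then $\mu\ge2\chi$. Otherwise $t=\tl>1/2$, and again $\mu>2\ge2\chi$. Thus $r\ge K\mu/\chi\ge2K$.

\medskip
\noindent\textbf{Step 2: The minimizer.} Minimize $F$ over the compact set $\mA\cap\{D\le t\}$. This set contains all of $EQ^*$, so Lemma \ref{lem:key} applies to the minimizer.
\begin{itemize}
\item If the minimizer has $D<t$, call it $\hat\bw$. It is a local minimizer on $\mA$, since $D$ is continuous. By (a) and \eqref{eq:r}, $D(\hat\bw)\le r$.
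\item If it has $D=t$, then $\chi\le\mu t$ by (b), so $D\le2K\le r$ on all of $\Theta$. In this case let $\hat\bw$ be a global minimizer of $F$ on $\mA$.
\end{itemize}
Either way, $\hat\bw$ is a local minimizer on $\mA$ with $F(\hat\bw)\le F(\bw^{*(\hat\bw)})$ and $\tl\vee D(\hat\bw)\le r$.

\medskip
\noindent\textbf{Step 3: The bounds.} Part (i) follows from $D(\hat\bw)\le r$. By \eqref{eq:key},
\[
2\mE(\hat\bw)+(\lambda-2\tau)N(\hat\bw)\le2\mu r=C^2\mu^2,
\]
which gives (ii) and (iii). The inequality in (iii) is strict, because $N(\hat\bw)>0$ forces $\hat\bw\notin EQ^*$ and hence $\mE(\hat\bw)>0$. Under \eqref{eq:delta} we therefore have $N(\hat\bw)<\delta\lambda$. Then $\mA$ contains a neighborhood of $\hat\bw$ in $\Theta$, so $\hat\bw$ is a local minimizer on $\Theta$. \qed

\subsection{Proofs of Corollary \ref{cor:all} and Remark \ref{rem:small}}

For the corollary, first let $D\le t$. Lemma \ref{lem:key}(a) gives $\tl\vee D\le C^2\mu/2$ for any $C^2\ge(2/5)\vee(8/h)$, and Step 3 gives (i)--(iii). Now let $D>t$. Part (b) gives $\chi\le\mE(\bw)\le2K\mu$, so this case cannot occur if $2K\mu<\chi$. When it occurs, $C^2\mu\ge4K^2\mu/\chi\ge2K$, which gives (i) and (ii). Finally, \eqref{eq:key} and $(K\mu-\chi)^2\ge0$ give
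\[
(\lambda-2\tau)N\le4K\mu-2\chi\le2K^2\mu^2/\chi\le C^2\mu^2 .
\]

In the setting of the remark, $\tl\vee(4\mu/h)<\epsilon_0=t$, so part (a) excludes the second case of Step 2. Part (b), the only use of Condition \ref{c:comp}, is then not needed, and neither is the second property in \eqref{eq:r}. The first property holds for $C^2=(2/5)\vee(8/h)$. The claim about $\delta$ follows from $\mu^2/\{\lambda(\lambda-2\tau)\}\le25(1+s)/8$. \qed

\section{Verification of the Examples}\label{app:examples}

\subsection{Example \ref{ex:network}}

If $\mL(\bw)=0$, then $f_\bw(x)=\tanh x_1$ on $\RR^2$ by analyticity. This forces $a\omega_1\ne0$ and $\omega_2=0$. Letting $x_1\to\pm\infty$ gives $c=0$ and $|a|=1$, and then $a(\omega_1x_1+b)=x_1$. So $EQ^*$ consists of the two points $(\omega_1,\omega_2,b,a,c)=\pm(1,0,0,1,0)$.

At either point, the Hessian of $\mL$ is twice the Gram matrix of the partial derivatives of $f_\bw$. Up to sign, these are
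\[
x_1\sech^2x_1,\qquad x_2\sech^2x_1,\qquad \sech^2x_1,\qquad \tanh x_1,\qquad 1 .
\]
They are linearly independent, by analyticity and the same limits. This gives Condition \ref{c:hess}. Conditions \ref{c:comp} and \ref{c:third} follow from smoothness and compactness, with constants that do not depend on $\tl$. By the uniform law of large numbers, $\sup_\Theta\|\nabla(\mL_n-\mL)\|_2\to0$ almost surely. Since $\|\bw-\bw^*\|_2\le U+R+N$, the probability of \eqref{eq:event} tends to one.

Let $\Var_n$ denote the sample variance with divisor $n$. At the constant network, $F=\Var_nY$. For any $\bw$, we have $|Y|\le1$ and $|f_\bw(X)-f_\bw(0)|\le|a|\,\|\omega\|_1$, so the Cauchy--Schwarz inequality gives
\[
\mL_n(\bw)\ge\Var_n\{Y-f_\bw(X)\}\ge\Var_nY-2|a|\,\|\omega\|_1 .
\]
By \eqref{eq:pen}, $F(\bw)\ge\Var_nY$ whenever $|a|\le\lambda/4$ and $\|\omega\|_\infty\le\delta\lambda$. The constant network is thus a local minimizer. Its excess risk is $\Var Y+(\mathbb EY-\bar Y)^2$, while the bound in (ii) is $O(\tl^2)$. \qed

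\subsection{Example \ref{ex:linear}}

The unique optimum has $\omega^*=(1,\dots,1,0)$ and $b^*=0$. Write $\bv=\bw-\bw^*$, $v_j=\omega_j-\omega_j^*$ and $u=10v_d/s$. Then
\[
f_\bw(X)-f_{\bw^*}(X)=b+\sqrt h\,\Bigl\{\sum_{j\le s}(v_j+u)Z_j-u\sqrt s\,Z_d\Bigr\},
\]
and so
\[
\mE(\bw)=b^2+h\sum_{j\le s}\{(v_j+u)^2+u^2\}\ \ge\ \frac h2D^2 .
\]
This is a positive definite quadratic form in $\bv$, and Conditions \ref{c:hess}--\ref{c:third} follow.

Take the sample of size $n=2^d$ in which $Z$ runs through $\{\pm1\}^d$ and
\[
\varepsilon=\frac{\tau}{2\sqrt h}\Bigl(\sum_{j\le s}Z_j+\sqrt s\,Z_d\Bigr).
\]
For small $\tau=\tl$, these points lie in the support of the model. The variables $1,Z_1,\dots,Z_d$ are orthonormal in the sample, so
\[
\mL_n(\bw)-\mL_n(\bw^*)=\mE(\bw)-\tau\sum_{j\le s}v_j .
\]
Hence \eqref{eq:event} holds.

Let $\bw$ be a local minimizer of $F$ on $\Theta$. A small move toward $\bw^*$ cannot decrease $F$, and $\rho_\lambda$ is $\lambda$-Lipschitz, so $\nabla\mL_n(\bw)^\top\bv\le\lambda\|\bv\|_1$. Thus $2\mE(\bw)\le5\tau\|\bv\|_1$, which gives $\|\bv\|_2=O(\tau)$ uniformly over local minimizers. For small $\tau$, the point $\bw$ is therefore interior to $\Theta$, and $\omega_j>\delta\lambda$ for $j\le s$. The first-order conditions in $\omega_1,\dots,\omega_s$, and then in $\omega_d$, give
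\[
2h(v_j+u)=\tau\quad(j\le s),\qquad
\Bigl|\frac{\partial\mL_n}{\partial\omega_d}\Bigr|=|10\tau+20hu|\le\lambda=4\tau .
\]
Consequently $u\le-3\tau/(10h)$ and $v_j\ge4\tau/(5h)$ for $j\le s$. The first of these gives $|\omega_d|=s|u|/10\ge3s\lambda/(400h)$. The second gives $D\ge4\tau\sqrt s/(5h)\ge\mu/(9h)$, because $\mu\le5\tau\sqrt{2s}$. This proves \eqref{eq:lower}. \qed

\begin{thebibliography}{9}

\bibitem[B\"uhlmann and van de Geer(2011)]{buhlmann2011}
P. B\"uhlmann and S. van de Geer.
\emph{Statistics for High-Dimensional Data}. Springer, 2011.

\bibitem[Fan and Li(2001)]{fan2001}
J. Fan and R. Li.
Variable selection via nonconcave penalized likelihood and its oracle properties.
\emph{Journal of the American Statistical Association}, 96:1348--1360, 2001.

\bibitem[Feng and Simon(2017)]{feng2017}
J. Feng and N. Simon.
Sparse-input neural networks for high-dimensional nonparametric regression and classification.
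arXiv:1711.07592, 2017.

\bibitem[Loh(2017)]{loh2017}
P.-L. Loh.
Statistical consistency and asymptotic normality for high-dimensional robust $M$-estimators.
\emph{Annals of Statistics}, 45:866--896, 2017. arXiv:1501.00312.

\bibitem[Loh and Wainwright(2015)]{loh2015}
P.-L. Loh and M. J. Wainwright.
Regularized $M$-estimators with nonconvexity: Statistical and algorithmic theory for local optima.
\emph{Journal of Machine Learning Research}, 16:559--616, 2015.

\bibitem[Luo and Halabi(2025)]{luo2025}
B. Luo and S. Halabi.
Sparse-input neural network using group concave regularization.
\emph{Transactions on Machine Learning Research}, 2025. arXiv:2307.00344.

\bibitem[Ma et~al.(2022)]{ma2022}
X. Ma, S. Sardy, N. Hengartner, N. Bobenko and Y. T. Lin.
A phase transition for finding needles in nonlinear haystacks with LASSO artificial neural networks.
arXiv:2201.08652, 2022.

\bibitem[St\"adler et~al.(2010)]{stadler2010}
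N. St\"adler, P. B\"uhlmann and S. van de Geer.
$\ell_1$-penalization for mixture regression models.
\emph{Test}, 19:209--256, 2010.

\bibitem[Zhang(2010)]{zhang2010}
C.-H. Zhang.
Nearly unbiased variable selection under minimax concave penalty.
\emph{Annals of Statistics}, 38:894--942, 2010.

\end{thebibliography}
\end{document}
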